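# Long time limit of the minimal consumption in the coplanar orbit transfer problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we determine how the minimal consumption of a coplanar orbit transfer depends on the final time $T$, for $T$ large. The Earth is a point mass and the maximal thrust is fixed. The two orbits are ellipses or circles, and the orientation of the final orbit and the arrival point are free. For every such transfer we prove that the excess over the impulsive limit is equivalent to $KT^{-2}$ if a transfer of Hohmann type realizes this limit, and to $K'T^{-2/3}$ otherwise. Both constants are explicit. In the first case, provided that both apsides have to change, we prove that for large $T$ every globally optimal control is bang-bang, with $(\nu+o(1))T$ thrust arcs, and we compute their asymptotic durations. Under the same assumptions, no continuous path of extremals can remain optimal while a large final time is increased by a fixed factor.

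**Keywords:** orbit transfer; minimal consumption; Pontryagin Maximum Principle; gravity loss; continuation.

## 1 Introduction

An engine of bounded thrust cannot deliver an impulse at the best point of an orbit, and therefore consumes more than the impulsive theory predicts. The loss is reduced by cutting each maneuver into short burns, one per revolution, at the price of a longer flight. Two questions follow: how much fuel does a given time save, and how should this time be used?

The impulsive problem with free time and free orientation has a classical solution, which is either of Hohmann type or bi-parabolic (see [5, 7, 14]). With bounded thrust, Oberle and Taubert [8] computed extremals with more and more thrust arcs, and their results indicate that the free time problem has no solution (see also [4]). For this reason Cerf, Haberkorn and Trélat [1] fix the final time. They prove that in a flat Earth model the optimal strategy has a single thrust arc, and they reach a round Earth extremal by continuation. They then observe that a larger final time improves the final mass, and they ask whether changes in the number of arcs may obstruct continuation.

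The results available on multi-burn transfers are mostly approximate, numerical or local. Robbins [12] gave the leading loss of one short burn. Transfers with many burns were computed in [11, 13], and the global search of [13] rests on an unproved uniqueness hypothesis for each number of revolutions. The second order conditions of [2, 3] certify the local optimality of a given extremal. To our knowledge, neither the sharp dependence of the global minimum on the final time nor the structure of the global minimizers has been established.

Here we obtain both for large final times, with no a priori assumption on the control. The law of the minimal consumption is proved for all pairs of orbits of the problem stated below. The structure of the minimizers is obtained when the impulsive limit is a two-impulse transfer of Hohmann type.

The plan is the following. The rest of this section defines the problem and the constants. Section 2 gives lower bounds on the consumption in terms of the apsides. Section 3 derives the two asymptotic laws (Theorems 1 and 2). Section 4 describes the thrust arcs (Theorem 3) and the obstruction to continuation (Theorem 4). Section 5 treats circular orbits, and the appendix contains two elementary maneuvers.

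### 1.1 The optimal control problem and its extremals

We choose units in which the gravitational parameter is $1$. Let $q\in\mathbb R^2\setminus\{0\}$ be the position, $r=|q|$, and let $u$ be the thrust acceleration. The control system is
$$\dot q=v,\qquad \dot v=-\frac q{r^3}+u,\qquad \dot w=|u|\le a(w)=\frac{T_{\max}}{m_0}e^{\beta w},\qquad w(0)=0. \tag{1}$$
The maximal thrust $T_{\max}>0$, the initial mass $m_0>0$ and the inverse exhaust velocity $\beta\ge0$ are fixed. The mass is $m_0e^{-\beta w}$, and we call $w$ the *consumption*. We set $\hat u=u/|u|$.

Let $e_r$ be the radial unit vector and $e_\varphi$ the horizontal unit vector in the direction of motion. The osculating orbit has energy $E$, angular momentum $L\ge 0$, eccentricity $e$, period $P$, pericenter radius $p$ and apocenter radius $A$. We set $A=\infty$ if $E\ge0$.

Fix two distinct pairs $(p_0,A_0)$ and $(p_1,A_1)$ with $0<p_i\le A_i<\infty$. A *transfer* is a solution of (1) on $[0,T]$ that starts from a given state with $(p,A)=(p_0,A_0)$ and ends with $(p,A)=(p_1,A_1)$. We denote by $V(T)$ the infimum of $w(T)$ over all transfers. This is the problem (OCP) of [1] with prescribed final energy and eccentricity. Since a final coast is allowed, $V$ is nonincreasing.

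By the Pontryagin Maximum Principle [10], an optimal transfer is an *extremal*. The adjoint vector of $(q,v)$ is $\Psi=-\dot\psi\cdot dq+\psi\cdot dv$, where $\psi$ is the primer vector [6]. The adjoint variable of $w$ is $-\lambda$, and $(\Psi,\lambda)\ne0$. With the switching function $S=|\psi|-\lambda$ and $S^+=\max(S,0)$, one has
$$\ddot\psi=\frac{3(\psi\cdot e_r)e_r-\psi}{r^3},\qquad \dot\lambda=\beta aS^+,\qquad\lambda(T)\ge0. \tag{2}$$
The control is directed along $\psi$, with $|u|=a$ if $S>0$ and $u=0$ if $S<0$. The Hamiltonian
$$H=H_0+aS^+,\qquad H_0=-\dot\psi\cdot v-\psi\cdot q/r^3, \tag{3}$$
is constant. Since the arrival point is free, the transversality conditions include $H_0(T)=0$.

### 1.2 The impulsive limit

If the apsides of an orbit have radii $\rho$ and $\bar\rho$, in either order, then the speed at the apsis $\rho$ is
$$f(\rho,\bar\rho)=\sqrt{\frac{2\bar\rho}{\rho(\rho+\bar\rho)}}.$$
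Set $p_-=\min(p_0,p_1)$, $p_+=\max(p_0,p_1)$ and $A_+=\max(A_0,A_1)$. Raising the apocenter to $R\ge A_+$, moving the pericenter, and lowering the apocenter has the impulsive cost
$$B(R)=\sum_{i=0,1}\big(f(p_i,R)-f(p_i,A_i)\big)+f(R,p_+)-f(R,p_-). \tag{4}$$
We speak of the *Hohmann case* if $B(A_+)\le B(\infty)$, and of the *bi-parabolic case* otherwise. The classical impulsive optimum is $V_\infty=\min(B(A_+),B(\infty))$.

In the Hohmann case, let $\Gamma$ be the polygonal path through $(p_0,A_0)$, $(p_0,A_+)$, $(p_1,A_+)$, $(p_1,A_1)$. If $p_0\ne p_1$ and $A_0\ne A_1$, it has two *legs*, which meet at a *corner*. Otherwise it has one leg. Only the two ends of $\Gamma$ can be circular orbits.

On a leg, one apsis $\rho$ is constant and the other one, $\bar\rho$, moves in the direction $\sigma=\pm1$. We set $x=\bar\rho/\rho$, and we parameterize $\Gamma$ by $w\in[0,V_\infty]$ through $dw=\sigma\,df(\rho,\bar\rho)$.

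### 1.3 The constants of the long time regime

Define
$$\ell(x)=\sqrt{\frac x{1+x}},\qquad h(x)=\frac{(3+x)\sqrt x}{(1+x)^{3/2}}. \tag{5}$$
The function $\ell$ increases from $0$ to $1$. The function $h$ increases up to $h(1)=\sqrt2$ and then decreases to $1$, with $h'(x)\ne0$ for $x\neq1$. To each leg we attach the constants
$$c=\begin{cases}h(x\text{ at the corner})&\text{if }(p_1-p_0)(A_1-A_0)>0,\\ \ell(\text{largest }x\text{ on the leg})&\text{otherwise},\end{cases}\qquad \kappa=\frac{2-c^2}{2\rho^3}>0. \tag{6}$$
With $P=2\pi((p+A)/2)^{3/2}$ evaluated at $\Gamma(w)$, set
$$I=\int_0^{V_\infty}\Big(\frac{\kappa P^2}{a^2}\Big)^{1/3}dw,\qquad K=\frac{I^3}{24},\qquad \tau(w)=I\Big(\frac P{a\kappa}\Big)^{1/3},\qquad \nu=\int_0^{V_\infty}\frac{dw}{a\tau}. \tag{7}$$
We call $\varsigma=t/T$ the *slow time*. Let $\bar w$ be the increasing bijection from $[0,1]$ onto $[0,V_\infty]$ defined by
$$\frac{d\bar w}{d\varsigma}=\frac{a\tau}P. \tag{8}$$

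We shall prove that $V(T)-V_\infty\sim K/T^2$ in the Hohmann case, and that $\bar w$ is the optimal schedule of consumption. When $\Gamma$ has two legs, $\tau/T$ is the asymptotic duration of the burns and $\nu T$ is their asymptotic number.

In the sequel, sequences of transfers always have $T\to\infty$, and the index is omitted. The letter $C$ denotes positive constants independent of $T$.

## 2 Analysis of the problem in the plane of the apsides

This section puts the classical impulsive theory [7] in a quantitative form, valid for all measurable controls, and adds the effect of the time constraint.

### 2.1 Variation of the apsides

One has $\partial_2f(\rho,\bar\rho)=\sqrt{\rho/(2\bar\rho)}\,(\rho+\bar\rho)^{-3/2}$. Set $\alpha=\partial_2f(p,A)$ and $\gamma=\partial_2f(A,p)$, and let $\mathcal E$ be the eccentric anomaly.

**Lemma 1.** *On a noncircular ellipse,*
$$|\alpha\nabla_vA\pm\gamma\nabla_vp|^2=1-e^{1\pm1}\,\frac{A+p+r}{4r}\sin^2\mathcal E. \tag{9}$$
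*Along every solution of (1), at almost every time at which $0<p\le A<\infty$,*
$$\alpha|\dot A|+\gamma|\dot p|\le|u|. \tag{10}$$

*Proof.* The apsides are the roots of $2E\rho^2+2\rho=L^2$. Hence $e\nabla_vA=A^2v-Lre_\varphi$ and $e\nabla_vp=Lre_\varphi-p^2v$. Using $L^2=2pA/(p+A)$, we get
$$\alpha\nabla_vA\pm\gamma\nabla_vp=\frac1{A\pm p}\Big(pA\frac{\dot r}L\,e_r+\Big(\frac{pA}r\pm r\Big)e_\varphi\Big).$$
Let $Q=(r-p)(A-r)=\frac14(A-p)^2\sin^2\mathcal E$. Then $(\dot r/L)^2=Q/(pAr^2)$ and $pA+r^2=r(A+p)-Q$. The squared norm is thus $1-Q(A+p+r)/(r(A\pm p)^2)$, which is (9).

This gives (10) where $e>0$. At almost every time at which $e=0$, the derivative of the eccentricity vector vanishes. This forces $u=0$, and then $\dot A=\dot p=0$. □

Now let $\rho$ denote one of the two apsides and $\bar\rho$ the other. For a smooth function $g$ and $\sigma=\pm1$, consider
$$W=\sigma\big(f(\rho,\bar\rho)+g(\rho)\big), \tag{11}$$
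and set
$$c=\sqrt2\,\rho^{3/2}g'(\rho),\qquad \theta=c\,\frac{(1+x)^{3/2}}{\sqrt x}-2-x. \tag{12}$$
Note that $\theta=-1$ for $c=\ell(x)$, that $\theta=1$ for $c=h(x)$, and that $|\theta|<1$ in between.

**Lemma 2.** *(i) One has $dW=\sigma\big(\partial_2f(\rho,\bar\rho)\,d\bar\rho+\theta\,\partial_2f(\bar\rho,\rho)\,d\rho\big)$. Where $|\theta|\le1$, one has $|\dot W|\le|u|$ and, if $e>0$,*
$$1-|\nabla_vW|^2\ge\tfrac14\big(1-\theta+e^2(1+\theta)\big)\sin^2\mathcal E\ge\tfrac12e^2\sin^2\mathcal E. \tag{13}$$

*(ii) Along a noncircular Keplerian ellipse, $\Psi=dW$ solves the adjoint equation. Its primer $\psi=\nabla_vW$ satisfies $\psi=\sigma e_\varphi$ and $\dot\psi=-\sigma g'e_r$ at the apsis $\rho$, and $\psi=\sigma\theta e_\varphi$ at the apsis $\bar\rho$. If $s$ is the time from the apsis $\rho$, then*
$$|\psi|^2=1-\kappa s^2+O(|s|^3),\qquad \kappa=\rho^{-3}-g'^2=\frac{2-c^2}{2\rho^3}. \tag{14}$$

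*Proof.* The expression of $dW$ follows from $\partial_1f(\rho,\bar\rho)=-(2+x)\partial_2f(\bar\rho,\rho)$. Up to signs, $\nabla_vW$ is the combination of the two vectors in (9) with weights $(1\pm\theta)/2$. Convexity and Lemma 1 then give (i).

The differential of a first integral solves the adjoint equation. At the apsis $\rho$ one has $d\rho=dr$ and $df=e_\varphi\cdot dv$, because $\rho-r=O(\dot r^2)$ and $f=L/\rho$. The same remark at the other apsis gives $\psi=\sigma\theta e_\varphi$ there. Finally, by (2), $\frac12\frac{d^2}{ds^2}|\psi|^2=g'^2-\rho^{-3}$ at $s=0$. □

### 2.2 Global bounds on the consumption

**Lemma 3.** *On every interval $[A_+,R]$, the minimum of $B$ is attained at an endpoint. In the Hohmann case, $\ell(p_+/A_+)<h(p_-/A_+)$, and $B(R)>B(A_+)$ for $A_+<R<\infty$. If $B(\infty)\le B(A_+)$, then*
$$B(R)=B(\infty)+\frac bR+O(R^{-2}),\qquad b=\frac{\sqrt{p_+}-3\sqrt{p_-}}{\sqrt2}>0.$$

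*Proof.* Differentiating (4) gives $B'(R)=(2R^3)^{-1/2}\big(h(p_-/R)-\ell(p_+/R)\big)$. After squaring both terms, one finds that $B'$ has the sign of
$$(9p_--p_+)R^2+6p_-(p_-+p_+)R+p_-^2(p_-+3p_+).$$
This polynomial is positive on $(0,\infty)$ if $p_+\le9p_-$. Otherwise it has one positive root, where it passes from positive to negative. All the claims follow, the last one by expanding (4). □

For $R\ge A_+$, set $U=f(p,R)-f(p,A)$ and $Z=f(R,p)$.

**Lemma 4.** *Consider a transfer and a finite $R$ with $A_+\le R\le\sup A$.*

*(i) On any time interval on which $A\le R$, the sum of the total variations of $U$ and $Z$ is at most the consumption.*

*(ii) If $r\le R$ on $[0,T]$, then $w(T)\ge B(R)$.*

*(iii) The consumption between the first and the last time at which $A=R$ is at most $w(T)-B(\infty)+C/R$.*

*Proof.* The functions $-U\pm Z$ are of the form (11) with $\rho=p$, and $\theta=\pm1$ when $A=R$. Thus $c=h(R/p)$ or $c=\ell(R/p)$. By the monotonicity of $\ell$ and $h$ on $[1,\infty)$, both functions have $|\theta|<1$ for $A<R$. Lemma 2 gives $|\dot U|+|\dot Z|\le|u|$ where $p>0$. Both $U$ and $Z$ extend continuously by $0$ to $p=0$, and (i) follows.

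Let $t_1$ and $t_2$ be the first and the last time at which $A=R$. At these times $U=0$ and $Z=L/R$. If $r\le R$, then $|\dot L|\le R|u|$, so the consumption on $[t_1,t_2]$ is at least $|Z(t_2)-Z(t_1)|$. Adding (i) on $[0,t_1]$ and on $[t_2,T]$ proves (ii).

In any case, the consumption on these two intervals is at least $U(0)+U(T)=B(\infty)-O(1/R)$. This proves (iii). □

Set $R_T=2(T/2\pi)^{2/3}$, the apocenter radius of a rectilinear orbit of period $T$.

**Lemma 5.** *If a sequence of transfers satisfies $w(T)\le B(\infty)+O(T^{-2/3})$, then $\max r\le(1+o(1))R_T$.*

*Proof.* Let $r_*=\max r$. We may assume $r_*\ge R_T$. Fix $\delta\in(0,1/2)$. By Lemma 4(iii) with $R=\delta r_*$, the consumption $F$ spent while $r\ge\delta r_*$ is $O(T^{-2/3})$.

Let $k(r)=\sqrt{2/r-2/r_*}$. Since $\ddot r\ge-r^{-2}-|u|$, wherever $-\dot r>k$ we have
$$\frac d{dt}(-\dot r-k)\le\frac1{r^2}\Big(1+\frac{\dot r}k\Big)+|u|\le|u|.$$
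Hence $-\dot r\le k+F$ from the time of the maximum until $r$ first reaches $\delta r_*$. The same argument applies backward in time. Therefore
$$T\ge2r_*^{3/2}\int_\delta^1\frac{dy}{\sqrt{2/y-2}+F\sqrt{r_*}}.$$
If $F\sqrt{r_*}\ge1$, this gives $r_*\le CFT=O(T^{1/3})$, which is impossible. Thus $r_*=O(T^{2/3})$ and $F\sqrt{r_*}\to0$. We conclude by letting $\delta\to0$, since $\int_0^1(2/y-2)^{-1/2}dy=\pi/\sqrt8$. □

**Lemma 6.** *In the Hohmann case, if a sequence of transfers satisfies $w(T)\le V_\infty+O(T^{-2})$, then $w(T)\to V_\infty$, and $(p,A)$, as a function of $w$, converges uniformly to $\Gamma$.*

*Proof.* Take $R=\min(\sup A,2R_T)$. Lemmas 4 and 5 give $B(R)\le w(T)$. By Lemma 3, the only possible finite limit of $R$ is $A_+$. The limit $R\to\infty$ would require $B(\infty)=V_\infty$, and then $B(R)-V_\infty\ge T^{-2/3}/C$, a contradiction. Hence $R=\sup A\to A_+$.

Since $U$ vanishes at some time, the total variations of $U$ and $Z$ add up to a number between $B(R)$ and $w(T)$. Both bounds tend to $V_\infty$. In particular $p$ stays within $o(1)$ of $[p_-,p_+]$. By (10), the paths are uniformly Lipschitz in $w$.

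Along any limit path, $U$ decreases to $0$ and then increases, $Z$ is monotone, and $|dU/dw|+|dZ/dw|=1$ almost everywhere. Where $A<A_+$, both functions $-U\pm Z$ have $|\theta|<1$, so this equality and (10) force $dp/dw=0$. The limit path is therefore $\Gamma$. □

The functions $U$ and $Z$ locate the transfer, but they do not give the exact loss. For this we need a function adapted to both legs at once.

**Lemma 7.** *Assume the Hohmann case.*

*If $\Gamma$ has two legs, there is a $C^1$ function $W(p,A)$ near $\Gamma$ which is of the form (11), with $|\theta|\le1$, on each side of a line separating the legs. On each leg, $\rho$, $\sigma$ and $c$ are those of the leg. Moreover $|\theta|<1$ on each leg except at the corner, where $|\theta|=1$ and $d|\theta|/dw\ne0$.*

*If $\Gamma$ has one leg, the function (11), with $g$ linear and $c$ slightly larger than in (6), has $|\theta|<1$ near $\Gamma$.*

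*Proof.* The second claim follows from $\ell<1<h$ on $[1,\infty)$ if $\rho=p$, and from Lemma 3 if $\rho=A$.

For the first claim, reversing $\Gamma$ only changes the sign of $W$, so we assume $A_0<A_1$. Let $\epsilon$ be the sign of $p_1-p_0$. Set $k=h$ if $\epsilon=1$ and $k=\ell$ if $\epsilon=-1$. Consider the line $A-A_+=-\epsilon(p-p_0)$, and denote by $(p,\hat A)$ and $(\hat p,A)$ its points with a given $p$ or a given $A$.

Below the line, take $\rho=p$, $\sigma=1$ and $c=k(\hat A/p)$. As in Lemma 4, one has $|\theta|\le1$, with strict inequality off the line.

Above the line, take $\rho=A$, $\sigma=\epsilon$ and $c=k(\hat p/A)$. There $x\le1$ and $\epsilon(x-\hat p/A)\ge0$. This gives $c\le h(x)$ if $\epsilon=1$, and $c\ge\ell(x)$ if $\epsilon=-1$, strictly off the line. The other inequality holds strictly near the leg by Lemma 3.

On the line, both differentials equal $\alpha\,dA+\epsilon\gamma\,dp$. After adjusting a constant, the two functions therefore join in a $C^1$ way. The claim on $d|\theta|/dw$ holds because $k'\ne0$ at the corner, where $x\ne1$. □

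This function $W$ increases by $V_\infty$ along $\Gamma$. Hence, for the transfers of Lemma 6 and $T$ large,
$$w(T)-V_\infty=\int_0^T(|u|-\dot W)\,dt,\qquad |u|-\dot W=\frac{|u|}2\Big(1-|\nabla_vW|^2+|\hat u-\nabla_vW|^2\Big). \tag{15}$$
The integrand is nonnegative, and the second identity holds wherever $e>0$.

## 3 Asymptotics of the minimal consumption

### 3.1 The lower bound in the Hohmann case

**Proposition 1.** *Under the assumptions of Lemma 6, $\liminf T^2(w(T)-V_\infty)\ge K$. If $T^2(w(T)-V_\infty)\to K$, then $w(\varsigma T)\to\bar w(\varsigma)$ uniformly on $[0,1]$.*

*Proof.* Let $\Omega$ be the interval $(0,V_\infty)$ with the corner removed, and let $D\subset\Omega$ be compact. When $w\in D$ and $T$ is large, the orbit is noncircular. Let then $s\in[-P/2,P/2]$ be the Keplerian time from the apsis $\rho$. Since $|\theta|<1$, Lemma 2 gives $1-|\nabla_vW|^2\ge s^2/C$. By (15),
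$$\int_{\{w\in D\}}\big(s^2+|\hat u-\sigma e_\varphi|^2\big)|u|\,dt=O(T^{-2}). \tag{16}$$

Up to a subsequence, the image of $dt/T$ under $w$ converges to a probability measure $\omega$ on $[0,V_\infty]$. Let $n(w)$ be the density of its absolutely continuous part. We claim that, for every $\chi\in C_c^1(\Omega\times\mathbb R)$,
$$\int_0^T\chi(w,Ts)\,dt\longrightarrow\iint\frac{\chi(w,y)}P\,dy\,\omega(dw). \tag{17}$$

To see this, set $\Xi(w,y)=\int_{-\infty}^y\chi(w,y')\,dy'$ and
$$F=\Xi(w,Ts)-\Big(\frac sP+\frac12\Big)\Xi(w,\infty).$$
For large $T$, $F$ vanishes when $s=\pm P/2$. It is thus a Lipschitz function of time, equal to $0$ at both ends, and
$$\dot F=T\chi\,\dot s-\Xi(w,\infty)/P+O(|u|).$$
Integrating gives (17) with $\chi\dot s$ in place of $\chi$ on the left. A horizontal impulse at an apsis leaves $s=0$ unchanged, so
$$\dot s-1=\nabla_vs\cdot u=O\big(|s|+|\hat u-\sigma e_\varphi|\big)\,|u|.$$
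By (16), the integral of this error tends to $0$, and (17) is proved.

Next let $m_T$ be the image of $|u|\,dt$ under $(w,Ts)$. Its first marginal is the Lebesgue measure, and by (16) its second moments in $y$ are locally bounded. Up to a subsequence, $m_T$ converges to a measure $m$ on $\Omega\times\mathbb R$ with the same first marginal. Since $|u|\le a$, (17) shows that $m$ has a density bounded by $an/P$.

A probability density on $\mathbb R$ that is bounded by $M$ has second moment at least $1/(12M^2)$. Therefore (14), (15) and the Hölder inequality yield
$$\liminf T^2(w(T)-V_\infty)\ge\iint\frac{\kappa y^2}2\,dm\ge\int_\Omega\frac{\kappa P^2}{24a^2n^2}\,dw\ge\frac{I^3}{24\big(\int_\Omega n\,dw\big)^2}\ge K.$$
If $\Gamma$ has one leg, the first inequality is obtained by letting the constant $c$ of Lemma 7 decrease to the value (6).

Equality requires $\int n\,dw=1$ and $n$ proportional to $(\kappa P^2/a^2)^{1/3}$, that is, $\omega=P\,dw/(a\tau)$. Since $w$ is monotone in time, this is the stated convergence. □

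### 3.2 Construction of asymptotically optimal transfers

**Proposition 2.** *In the Hohmann case, $V(T)\le V_\infty+KT^{-2}+o(T^{-2})$.*

*Proof.* Assume first that neither end of $\Gamma$ is circular. This part of the proof does not use the inequality $B(A_+)\le B(\infty)$.

On each leg, take $W$ of the form (11), with $g$ linear and $c$ given by (6). At each revolution, ignite the engine when $s=-\tau/(2T)$, and apply full thrust along $\nabla_vW$ during the time $\tau/T$. Here $\tau$ is evaluated at the current point of the leg. During the burn $\dot s=1+O(1/T)$. Formula (14), and its derivative with respect to the parameter $g'$, give
$$|u|-\dot W=|u|\big(\kappa s^2/2+O(|s|^3)\big),\qquad \dot\rho=|u|\big(\sigma g's^2+O(|s|^3)\big).$$
The integral of the first expression over a burn is Robbins' loss [12]. Summing over the revolutions of the leg produces Riemann sums. Up to factors $1+o(1)$:

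- the leg lasts $T\int P/(a\tau)\,dw$;
- its consumption exceeds the increase of $W$ by $T^{-2}\int\kappa\tau^2/24\,dw$;
- the apsis $\rho$ drifts by $\sigma dT^{-2}$, where $d=\int g'\tau^2/12\,dw>0$.

By (7), the first two quantities add up over $\Gamma$ to $T$ and $KT^{-2}$. It remains to cancel the drift without further loss at this order.

Suppose that there are two legs, numbered $1$ and $2$. Stop the first one when its moving apsis equals the corner value minus $\sigma_2d_2T^{-2}$. Stop the second one when its moving apsis has the target value. The final error is $o(T^{-2})$. The change of leg occurs within $O(T^{-2})$ of the corner, where $dW_1=dW_2$. Hence the increases of $W_1$ and $W_2$ add up to $V_\infty+o(T^{-2})$.

Suppose that there is one leg. Stop it when $\bar\rho$ has the target value. At the end of the leg where $x$ is largest, insert one burn at the apsis $\bar\rho$, directed along $-\sigma e_\varphi$, that changes $\rho$ by $-\sigma dT^{-2}$. At that end $\theta=-1$, so $\nabla_vW=-\sigma e_\varphi+o(1)$ during this burn. It thus contributes $o(T^{-2})$ to $\int(|u|-\dot W)\,dt$, and the final error is again $o(T^{-2})$.

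In both situations, Lemma 12 of the appendix removes the final error at the cost $o(T^{-2})$. The total time is $T+o(T)$. We conclude by applying the construction with $(1-\varepsilon)T$, coasting until time $T$, and letting $\varepsilon\to0$.

If an end of $\Gamma$ is circular, fix a small $\delta>0$. Cover the pieces $[0,\delta]$ and $[V_\infty-\delta,V_\infty]$ by Lemmas 13 and 12, with $\lceil\delta T\rceil$ burns each. This takes a time $O(\delta T)$ and loses $O(\delta T^{-2})$. On the middle piece use the construction above. Its constant tends to $K$ as $\delta\to0$. □

**Theorem 1.** *In the Hohmann case,*
$$V(T)=V_\infty+\frac K{T^2}+o(T^{-2}),$$
*where $K>0$ is given by (7). An optimal transfer exists for every $T$ large enough. Along any sequence of transfers with $w(T)=V(T)+o(T^{-2})$, one has, uniformly on $[0,1]$,*
$$w(\varsigma T)\to\bar w(\varsigma),\qquad (p,A)(\varsigma T)\to\Gamma(\bar w(\varsigma)).$$

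*Proof.* In view of Lemma 6 and Propositions 1 and 2, only existence remains to be proved. Relax (1) to $|u|\le\dot w\le a(w)$, which makes the velocity sets convex. Lemmas 4–6 use only $|u|\le\dot w$. Hence, for large $T$, the relaxed transfers with $w(T)\le V_\infty+(K+1)T^{-2}$ stay in a fixed compact set on which $q\ne0$. Filippov's existence theorem gives a relaxed minimizer.

Apply the Maximum Principle to it. If $\psi$ vanished identically, then $\lambda$ would be a positive constant and $\dot w$ would be zero, which is impossible. So the zeros of $\psi$ are isolated, and the maximization condition gives $|u|=\dot w$ almost everywhere. □

### 3.3 The bi-parabolic case

**Theorem 2.** *In the bi-parabolic case, $p_+>9p_-$ and*
$$V(T)=V_\infty+\frac{K'}{T^{2/3}}+o(T^{-2/3}),\qquad K'=2^{-5/6}\pi^{2/3}\big(\sqrt{p_+}-3\sqrt{p_-}\big).$$
*In particular, the leading loss does not depend on the engine.*

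*Proof.* Note that $K'T^{-2/3}=b/R_T$, with $b>0$ as in Lemma 3. Fix $\varepsilon\in(0,1)$.

For the upper bound, set $R=(1-\varepsilon)R_T$ and $N=\lceil\sqrt T\,\rceil$. Raise the apocenter to $R$ with $N$ burns, as in Lemma 13. The errors on the elements are $O(N^{-2})=o(1/R)$. The energy after the $k$-th burn is at most $-(1/R+(N-k)/N)/C$. All the orbits are thus elliptic, and the burns are completed in a time $O(N^{3/2})=o(T)$.

Coast to the apocenter, and thrust horizontally until $p=p_1$. Since $|\dot L|=r|u|$, this costs $(\sqrt{2p_+}-\sqrt{2p_-}+o(1))/R$. The speed is $O(1/R)$ during this burn, so the energy changes by $O(R^{-2})$. Coast back, lower the apocenter to $A_1$ with $N$ burns, and finish by Lemma 12. The whole transfer lasts $(1-\varepsilon)^{3/2}T+o(T)$ and costs $B(R)+o(1/R)$.

For the lower bound, we now know that nearly minimizing transfers satisfy the assumption of Lemma 5. Apply Lemma 4(ii) with $R=\min(\sup A,(1+\varepsilon)R_T)$. By Lemma 3, for large $T$,
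$$w(T)\ge B(R)\ge B\big((1+\varepsilon)R_T\big).$$
The result follows from the expansion of $B$ by letting $\varepsilon\to0$. □

In both cases $V(T)>V_\infty=\lim V$ for every $T$. Hence the problem with free final time has no solution, for any pair of orbits as in Section 1.1.

## 4 Refined analysis of the extremals

Throughout this section we assume the Hohmann case, with $p_0\ne p_1$ and $A_0\ne A_1$. We denote by $\varsigma_*$ the slow time at which $\Gamma\circ\bar w$ reaches the corner.

We consider a sequence of extremals, optimal or not, such that $w(T)=V(T)+o(T^{-2})$. By Theorem 1, the consumption over time intervals of bounded length tends to $0$ uniformly. We freely pass to subsequences, since the final conclusions do not depend on them.

### 4.1 Limit of the adjoint vector

**Lemma 8.** *For large $T$ one can normalize $\lambda(T)=1$. Then $\psi$ and $\dot\psi$ are uniformly bounded, $\lambda\to1$ and $S^+\to0$ uniformly, and $0\le H=O(1/T)$.*

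*Proof.* Consider a time interval of length $1$, and let $M$ be the maximum of $|\psi|$ on it. By (2), $|\dot\psi|\le CM$ there. The set $\{S>0\}$ has measure $o(1)$ in this interval, so $\lambda$ varies by $o(M+|\lambda|)$. Every point is within $o(1)$ of a point where $|\psi|\le\lambda$. Therefore $M\le\lambda+o(M+|\lambda|)$.

Since the adjoint vector is nonzero, this gives $\lambda>0$, $M\le(1+o(1))\lambda$ and $S^+=o(\lambda)$. The total thrust time is bounded, so $\log\lambda$ varies by $o(1)$ on $[0,T]$. Moreover $H=aS^+(T)\ge0$.

Following Pines [9], set $J=-2\dot\psi\cdot q-\psi\cdot v$. By (1) and (2), $\dot J=3H_0-\psi\cdot u$. Since $|\psi|\to1$ where $u\ne0$, we get, uniformly in $t$,
$$J(t)+w(t)=J(0)+3Ht+o(1). \tag{18}$$
As $J$ is bounded, so is $HT$. □

We use as coordinates the elements $z$, made of $L$ and of the eccentricity vector, together with the mean longitude $\Lambda$. These coordinates are regular at circular orbits. Write $\Psi=\xi\cdot dz+\frac{PH_0}{2\pi}\,d\Lambda$.

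**Lemma 9.** *Up to a subsequence, $z$ and $\xi$ converge uniformly to continuous functions of $\varsigma$, and $H_0\to0$. In the interior of each leg, the limit adjoint vector is $dW$, where $W$ has the form (11) with a coefficient $c(\varsigma)$ for which $|\theta|\le1$. If $HT\to0$, then $c(\varsigma)$ is the constant (6).*

*Proof.* One has $\dot z=O(|u|)$ and $\dot\xi=O(|H_0|+|u|)$, with $|H_0|\le H+aS^+$. Lemma 8 and Theorem 1 give the convergence. For each $\varsigma$, the limit primer is periodic along the limit orbit, and its norm is at most $1$.

By (8) and (16), every interval of slow times inside a leg contains thrust times at which $s\to0$ and $\psi-\sigma e_\varphi\to0$. By continuity, the limit primer equals $\sigma e_\varphi$ at the apsis $\rho$. Its norm is maximal there, so $\dot\psi$ is radial. Lemma 2(ii) then identifies the limit adjoint vector with some $dW$. The bound at the other apsis gives $|\theta|\le1$.

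At the apsis $\rho$, the limit of $J$ is $\sigma(2\rho g'-f)$, and $w-\sigma f$ is constant on the leg. If $HT\to0$, then (18) shows that $g'$ is constant on each leg. At the corner the two expressions of the limit primer coincide, so $\theta=\sigma_1\sigma_2$ for both legs. This is the rule (6). □

### 4.2 Analysis of the thrust arcs

Consider a compact interval of slow times and one of the two apsides. Assume that at this apsis the limit primer is a positive multiple of $\sigma e_\varphi$, and that its norm has a nondegenerate local maximum there. This holds for the apsis $\rho$ inside a leg, because $0<c(\varsigma)\le h(x)<\sqrt2$ by Lemma 9.

Set $X=(q,v,\psi,\dot\psi)$. On bounded time intervals, $X$ follows the uncontrolled flow of (1)–(2) up to $o(1)$. Moreover $d^2|\psi|/dt^2$ is a continuous function of $X$ alone where $\psi\neq0$. Hence $|\psi|$ has exactly one maximum point $t_j$ near each passage at this apsis, and it is uniformly concave in a fixed neighborhood of $t_j$.

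By (2), $\frac d{dt}(aS)=a\frac d{dt}|\psi|$. In this neighborhood the engine is therefore at full thrust on a single interval, of length $\tau_j\ge0$, and is off elsewhere. With $\delta_j=S(t_j)$, we have
$$\tau_j\le C\sqrt{\delta_j^+},\qquad \delta_j^+=(\kappa+o(1))\,\tau_j^2/8. \tag{19}$$
Here $\kappa$ refers to the limit primer, and the second relation holds unless the arc is cut by $t=0$ or $t=T$. Let $\varepsilon_j$ be the consumption on $[t_j,t_{j+1}]$ outside the two arcs around $t_j$ and $t_{j+1}$.

**Lemma 10.** *There are numbers $b_j\in[1/C,C]$ and $k_j=O(1)$ such that*
$$\delta_{j+1}-\delta_j=\sigma b_jH+k_j\varepsilon_j+O\big(\tau_j\delta_j^++\tau_{j+1}\delta_{j+1}^+\big). \tag{20}$$
*If $t_j/T\to\varsigma_*$, one can take $k_j\le-1/C$ for the apsis of the first leg, and $k_j\ge1/C$ for the apsis of the second leg.*

*Proof.* For $t\in[t_j,t_{j+1}]$, follow the uncontrolled flow through $X(t)$. Let $\Pi_j$ and $\Pi_{j+1}$ be the heights of the maxima of $|\psi|$ along it, near the times $t_j$ and $t_{j+1}$. By nondegeneracy they are smooth functions of $X(t)$. They satisfy $\dot\Pi=\nabla_v\Pi\cdot u$ and $\Pi_j(X(t_j))=|\psi(t_j)|$. Let $t^*$ be a time just after the $j$-th arc at which $S<0$. Then
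$$|\psi(t_{j+1})|-|\psi(t_j)|=\int_{t_j}^{t^*}\nabla_v\Pi_j\cdot u\,dt+(\Pi_{j+1}-\Pi_j)(X(t^*))+\int_{t^*}^{t_{j+1}}\nabla_v\Pi_{j+1}\cdot u\,dt.$$

Consider first the middle term. The Kepler flow returns each state to itself after its period $P(E)$. Differentiating this identity shows that one revolution replaces $\Psi$ with $\Psi+H_0\,dP$, hence $\psi$ with $\psi+H_0P'(E)v$. Since $H_0(t^*)=H\to0$ and $P'>0$, the middle term equals $\sigma b_jH$.

Next, by (2), a change of $v$ affects the value of $\psi$ after a time $s$ only at the order $|s|^3$. On the $j$-th arc, the time to the maximum is $O(\sqrt{\delta_j^+})$. Thus the two arcs contribute at most the error term of (20), and the other burns contribute $O(\varepsilon_j)$. The increase of $\lambda$ is bounded by the same error term plus $o(1)\varepsilon_j$. This proves (20).

Near the corner, the other burns take place at the other apsis, by (13). The limit adjoint vector at the corner has $\theta=\sigma_1\sigma_2$, as seen in Lemma 9. By Lemma 2(ii), a horizontal change of $v$ at an apsis, with $q,\psi,\dot\psi$ fixed, moves the orbit along the corresponding leg with $c$ constant. The height of the opposite maximum is then $|\theta|$. So $\nabla_v\Pi\cdot\hat u$ tends to the value of $d|\theta|/dw$ on that leg at the corner. By Lemma 7, this value is positive on the first leg and negative on the second. □

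**Lemma 11.** *The sum of $\tau_j\delta_j^+$ over the arcs at a fixed distance from the two ends of $\Gamma$ is $O(T^{-2})$. Each slow time interval inside a leg contains an arc with $0<\delta_j=O(T^{-2})$. Moreover $H=O(T^{-3})$.*

*Proof.* On these arcs the thrust is horizontal up to $o(1)$, so the time $s$ from the nearby apsis satisfies $\dot s=1+o(1)$. By (13), each arc contributes at least $\tau_j^3/C$ to (15). Thus $\sum\tau_j^3=O(T^{-2})$, and (19) gives the first claim.

On a compact slow time interval inside a leg, (16) gives $\sum\varepsilon_j=O(T^{-2})$, and then (8) gives $\sum\tau_j\ge1/C$. Hence some arc has $0<\tau_j\le C/T$, which is the second claim.

Choose two such arcs in the first and in the last third of the interval, and sum (20) between them. There are at least $T/C$ terms, so $HT=O(T^{-2})$. □

**Theorem 3.** *Assume the Hohmann case, with $p_0\ne p_1$ and $A_0\ne A_1$. Consider any sequence of extremals with $w(T)=V(T)+o(T^{-2})$, for instance optimal transfers. For large $T$ the control is bang-bang, with $(\nu+o(1))T$ thrust arcs.*

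*After removal of the first arc and of a family of arcs of total duration $o(1/T)$, the arcs form two consecutive groups, one for each leg. Uniformly within each group:*

- *successive arcs are separated by one orbital period, up to $o(1)$;*
- *on each arc, $r=\rho+o(1)$ and $\hat u=\sigma e_\varphi+o(1)$;*
- *the arc performed at consumption $w$ lasts $(\tau(w)+o(1))/T$, with the constants of its leg in (7).*

*Proof.* By Lemmas 9 and 11, the limit adjoint vector is the differential of the function $W$ of Lemma 7. By Lemmas 2 and 7, the norm of the limit primer reaches $1$ only at the apsis $\rho$ of the current leg, and at both apsides at the corner. These maxima are nondegenerate.

This remains true at a circular end of $\Gamma$. Indeed the limit primer is continuous in $\varsigma$, one has $|\theta|<1$ and $\kappa>0$ there, and both (14) and the first inequality of (13) pass to the limit $e\to0$. We still call apsis the point of the circle where the maximum is reached.

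Consequently all the thrust is applied on arcs of the type described before (19), possibly cut by $t=0$ or $t=T$, and the control is bang-bang. Call an arc of the first or of the second kind according to the leg whose apsis it surrounds. Let $t'$ be the beginning of the first arc of the second kind, and $t''$ the end of the last arc of the first kind. Then $t'/T$ and $t''/T$ tend to $\varsigma_*$.

*Durations.* For the maxima of the first kind in $[0,t']$ one has $\varepsilon_j=0$, so
$$|\delta_{j+1}-\delta_j|\le C\big(T^{-3}+\tau_j|\delta_j|+\tau_{j+1}|\delta_{j+1}|\big).$$
Here $\sum\tau_j$ is bounded, $\max\tau_j\to0$, and one of the $\delta_j$ is $O(T^{-2})$ by Lemma 11. The discrete Gronwall inequality, applied in both directions, gives $\delta_j=O(T^{-2})$ for all these $j$. Then $\tau_j=O(1/T)$ and $\delta_{j+1}-\delta_j=O(T^{-3})$.

Up to a subsequence, $T^2\delta_j$ therefore converges uniformly to a Lipschitz function $\bar\delta$ of the slow time. By (19), the consumption per unit of slow time tends to $a\sqrt{8\bar\delta^+/\kappa}\,/P$. Comparison with (8) gives $\bar\delta=\kappa\tau^2/8>0$. So there is an arc at every passage, and it has the announced duration unless it is cut. The same argument applies to the maxima of the second kind in $[t'',T]$.

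*The corner.* Suppose that $t'<t''$. Sum (20) for the second kind, from the first arc of this kind, where $\delta_j>0$, to the first maximum after $t''$, where $\delta_j=O(T^{-2})$. Since $k_j\ge1/C$, Lemma 11 gives $\sum\varepsilon_j=O(T^{-2})$. Thus the arcs of the first kind after $t'$ have total duration $O(T^{-2})$.

Similarly, sum (20) for the first kind, from the last maximum before $t'$ to the last arc of this kind. Since $k_j\le-1/C$, the arcs of the second kind before $t''$ have total duration $O(T^{-2})$.

*The final time.* One has $aS^+(T)=H=O(T^{-3})$. If the last arc is cut before its maximum, concavity shows that it lasts $O(T^{-3/2})$, and we remove it. If it is cut after its maximum, then $S(T)=o(\delta_j)$, and its duration is still $(\tau+o(1))/T$.

Finally, the removed arcs lie in time intervals of total length $o(T)$, with at most two arcs per revolution. The number of arcs is therefore $T\int_0^1d\varsigma/P+o(T)=\nu T+o(T)$. □

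### 4.3 An obstruction to continuation

Theorem 3 leaves no room for a burn of intermediate size on the second leg. A new burn therefore cannot grow continuously there along nearly optimal extremals, although the number of burns has to increase with $T$. In the next statement, controls are extended by zero after the final time.

**Theorem 4.** *Assume the Hohmann case, with $p_0\ne p_1$ and $A_0\ne A_1$. For every $\varepsilon>0$ there exist $\eta>0$ and $T_*$ with the following property. Consider a path of extremals along which $(T,u)$ is continuous in $\mathbb R\times L^1(0,\infty)$, and assume that at every point of the path*
$$T\ge T_*,\qquad w(T)\le V(T)+\eta\,T^{-2}.$$
*Then the ratio of any two final times on the path is at most $1+\varepsilon$.*

*In particular, if $T_1\ge T_*$ and $T_2>(1+\varepsilon)T_1$, no choice of optimal controls depends continuously on $T\in[T_1,T_2]$.*

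*Proof.* Let $\tau_{\min}=\inf\tau>0$, and let $\nu_2>0$ be the part of the integral $\nu$ carried by the second leg. Arguing by contradiction from Theorem 3 and its proof, we can choose $\eta$ and $T_*$ so that every extremal satisfying the two inequalities has the following properties.

- It is bang-bang, and all its thrust arcs are shorter than all the coasts between them.
- The kind of an arc is determined by its radius, which is close to one of the two distinct apsides of the corner orbit.
- Each arc of the second kind lasts less than $\tau_{\min}/(4T)$ or more than $3\tau_{\min}/(4T)$. We call the latter arcs long.
- The number $N$ of long arcs satisfies $(1+\varepsilon)^{-1/2}\le N/(\nu_2T)\le(1+\varepsilon)^{1/2}$.

At two close enough points of the path, the trajectories are uniformly close, and the thrust sets differ by a set of measure less than $\tau_{\min}/(8T)$. Each long arc of one extremal then meets exactly one arc of the other, and this arc is long. Hence $N$ is locally constant along the path, and thus constant. The last property gives the result. □

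The path need not be monotone in $T$. Theorem 4 thus also applies to continuation methods that pass through turning points.

## 5 Example: transfer between circular orbits

Take circular orbits of radii $r_0$ and $r_1=\chi r_0$, with $\chi>1$, and restore the gravitational parameter $\mu$. The Hohmann case holds up to the classical ratio $\chi\approx11.94$. On each leg, $\kappa P^2=\frac{\pi^2}4(2-c^2)(1+x)^3$. For a constant acceleration bound $a$ (that is, $\beta=0$) the integral (7) is elementary, and
$$K=\frac{\pi^2}{96a^2}\Big(\frac{2\mu}{r_0}\Big)^{3/2}\frac{(\chi-1)^2}{(\chi+1)^3}\,(M_1+M_2)^3,$$
where
$$M_1=(\chi+2)^{1/3}\big(\operatorname{arsinh}\sqrt\chi-\operatorname{arsinh}1\big),\qquad M_2=\frac{(2\chi+1)^{1/3}}{\sqrt\chi}\Big(\operatorname{arsinh}1-\operatorname{arsinh}\frac1{\sqrt\chi}\Big).$$
Asymptotically, the pericenter burns occupy the fraction $M_1/(M_1+M_2)$ of the flight. For $r_0=6678$ km and $r_1=42164$ km around the Earth, these formulas give $Ka^2\approx81\ \mathrm{km^3\,s^{-3}}$ and a fraction close to $77\%$.

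Beyond the ratio $11.94$, Theorem 2 applies instead, and the exponent of $T$ passes from $-2$ to $-2/3$.

## 6 Conclusion

For the coplanar problem with free orientation, we have obtained the exact leading term of the excess consumption for large final times, for every pair of elliptic or circular orbits. When the impulsive limit is a two-impulse transfer of Hohmann type, we have also determined the asymptotic number, position and duration of the thrust arcs of all global minimizers. In that case, the topological difficulty suspected in [1] does occur for continuation in the final time, if the path is required to remain optimal. Formulas (6)–(8) and Lemma 2 give the limit of the optimal adjoint vector and of the burn schedule directly, without any continuation.

Several points are not covered. We do not prove that a shooting method initialized with these formulas converges, and Theorem 4 says nothing about the passage from the flat to the round Earth at a fixed final time. The thrust arcs of the exact minimizers remain to be described when $\Gamma$ has one leg, and in the bi-parabolic case. A prescribed final orientation or a change of plane would require a substitute for Lemma 7 in a larger space of orbits.

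## 7 Appendix: two elementary maneuvers

**Lemma 12.** *Let a target pair $(p,A)$ vary in a compact subset of $\{0<p\le A<\infty\}$. From any state whose apsides are within a small enough distance $\varepsilon$ of the target, the target can be reached in time $1$ with consumption at most $C\varepsilon$.*

*Proof.* The state is a smooth function of $p$, $A$, the orientation and the true anomaly, even for $p=A$. So it differs by $(\Delta q,\Delta v)=O(\varepsilon)$ from the initial state of a Keplerian motion $\bar q$ having the target apsides. Take
$$q(t)=\bar q(t)+\zeta(t)(\Delta q+t\Delta v),$$
where $\zeta$ is smooth, equal to $1$ near $t=0$ and to $0$ near $t=1$. Then $u=\ddot q+q/r^3=O(\varepsilon)$, and this control is admissible for small $\varepsilon$. □

**Lemma 13.** *Consider a leg of length $\Delta$, with $\rho$ in a fixed compact subset of $(0,\infty)$ and $x$ bounded away from $0$. The leg may contain a circular orbit, and $x$ may be arbitrarily large. If $\Delta/N$ is small enough, one can perform $N$ burns of consumption $\Delta/N$, one per revolution, with the following property. As long as the orbits remain elliptic, after the $k$-th burn the angular momentum and the eccentricity vector are within $C\Delta^3/N^2$ of their values at the fraction $k/N$ of the leg.*

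*Proof.* Let $z$ denote these elements, and measure the polar angle $\varphi$ from the initial direction of the apsis $\rho$. For a circular initial orbit, choose any direction. Under the thrust $u=\sigma a(0)e_\varphi$, one has
$$\dot z=Y(z,\varphi),\qquad \dot\varphi=\omega(z,\varphi)>0.$$
Near $\varphi=0$ the functions $Y$ and $\omega$ are smooth, with uniform bounds along the leg, including near circular and parabolic orbits. The leg is an integral curve of $Y(\cdot,0)$.

Each burn lasts $t_b=\Delta/(Na(0))$. Start it at $\varphi=-\omega(z_0,0)t_b/2$, where $z_0$ is the current value of $z$, and count the time from ignition. Then $\varphi=\omega(z_0,0)(t-t_b/2)+O(t_b^2)$, and
$$\dot z=Y(z,0)+\omega(z_0,0)(t-t_b/2)\,\partial_\varphi Y(z_0,0)+O(t_b^2).$$
The middle term has zero mean over the burn. Hence the burn reproduces the flow of $Y(\cdot,0)$ up to $O(t_b^3)$. The elements are constant between burns, and the Gronwall inequality bounds the accumulated error by $CNt_b^3$. □
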